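# Nearly Minimax Optimal Reinforcement Learning in Linear MDPs of Unbounded Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic linear Markov Decision Processes (MDPs) whose features lie in the unit ball of a Hilbert space of any dimension. Let $H$ be the episode length, $T$ the number of steps, $A$ the number of actions, and $B$ the norm of the transition parameter. For i.i.d. initial states and $T\ge\mathrm{poly}(A,B,H)$, we show that the minimax regret is $\widetilde\Theta(HA^{1/4}B^{1/2}T^{3/4})$. The rate is tight in all four parameters and is attained by a polynomial-time algorithm, LSVI-SB. It equals $H$ times the contextual bandit rate, so it contains no dimension, information gain or coverage coefficient. The main new tool is an exploration bonus that measures the *squared bias* of ridge regression. We show that this quantity can be estimated along every policy at once, even when the bias itself is too small to learn.

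## 1 Introduction

Linear MDPs (Jin et al., 2020) are the basic model of reinforcement learning (RL) with function approximation. In dimension $d$, their minimax regret is $\widetilde\Theta(Hd\sqrt T)$. This was shown by He et al. (2022), Agarwal et al. (2022), and the corrected version of Hu et al. (2022). The bound is informative only when samples far outnumber features, which excludes kernel methods and overparameterized models.

Supervised learning handles such models through a norm bound, and linear MDPs come with one. Hu et al. (2022) assume finitely many actions and $\|\boldsymbol\mu_hV\|\le\sqrt d\,\|V\|_\infty$, where $\boldsymbol\mu_h$ is the transition parameter. We replace $\sqrt d$ by a free parameter $B$, leave the dimension unrestricted, and ask for the minimax regret.

The central issue is the price of exploration. Known analyses multiply the cost of regression by a second complexity measure, such as an elliptical potential or a coverage coefficient. We show that here the only such factor is the number of actions, exactly as in bandits.

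**Table 1.** Leading regret terms, with $T=KH$. The first three rows also allow adversarial initial states. In the third, $d_{\rm eff}$ is an effective dimension and $N_\infty$ is a covering number.

| Algorithm | Regret |
|---|---|
| LSVI-UCB (Jin et al., 2020) | $\widetilde O(\sqrt{H^3d^3T})$ |
| LSVI-UCB$^+$, LSVI-UCB++, VOQL | $\widetilde O(Hd\sqrt T)$ |
| KOVI (Yang et al., 2020) | $\widetilde O(H^2\sqrt{d_{\rm eff}(d_{\rm eff}+\log N_\infty)K})$ |
| LSVI-SB (**this paper**) | $\widetilde O(HA^{1/4}B^{1/2}T^{3/4})$ |
| Lower bound (**this paper**) | $\Omega(HA^{1/4}B^{1/2}T^{3/4})$ |

We make three contributions.

- We determine the minimax regret up to logarithmic factors and attain it with polynomially many kernel evaluations.
- We introduce the squared-bias bonus, which removes the coverage coefficient from the leading term. Combined with regression stratified by variance, it gives the optimal dependence on $A$, $B$ and $H$.
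- We prove a dimension-free bound on how often the elliptical potential of the *predicted next feature* is large. This gives a policy cover at lower-order cost.

**Notations.** We write $\|v\|_\Lambda^2=v^\top\Lambda v$ and $[n]=\{1,\dots,n\}$. The truncation of $y$ to $[-M,M]$ is $[y]_M$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithms.

## 2 Related Work

**Linear Bandits.** The exponent $3/4$, the factor $A^{1/4}$ in the lower bound, and inverse gap weighting are due to Abe and Long (1999); see also Foster and Rakhlin (2020). Our induction over epochs follows Simchi-Levi and Xu (2022).

Quadratic functionals can be estimated faster than the underlying function (Bickel and Ritov, 1988). In bandits this has been used for model selection (Foster et al., 2019) and value estimation (Kong et al., 2020). Multiplying independent undersmoothed fits is related to Newey and Robins (2018). We use these ideas to direct exploration.

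**RL with Linear Function Approximation.** We take from Azar et al. (2017) and Hu et al. (2022) the split into a dominant term and a correction term, and the use of the law of total variance.

Regret bounds for kernel MDPs rely on eigenvalue decay or smoothness (Yang et al., 2020; Vakili and Olkhovskaya, 2023; Hu and Simchi-Levi, 2026). Long et al. (2021) obtain error $\widetilde O(H^3A^{1/4}n^{-1/4})$ for general kernels, but are given sampling distributions that cover all policies. Long and Han (2021) show that a norm bound on the reward alone does not avoid the curse of dimensionality. Xie et al. (2022) give an inefficient algorithm whose regret grows with a coverage coefficient.

The closest algorithmic work is Golowich et al. (2023). They learn $\ell_1$-bounded linear MDPs in polynomial time with sample complexity polylogarithmic in $d$, without minimax rates. Their action-averaged features and truncated dynamics appear in Appendix A, as does the growing policy cover of Agarwal et al. (2020).

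## 3 Preliminaries

An episodic MDP $\mathcal M$ has a standard Borel state space $\mathcal S$, $A\ge2$ actions, horizon $H\ge2$, transitions $\mathbb P_h$, and rewards $r_h\in[0,1]$. As in Hu et al. (2022), rewards are known.

Write $x=(s,a)$, and let $\mathbb P_hV(x)$ and $\mathbb V_hV(x)$ be the conditional mean and variance of $V(s_{h+1})$. Policies may be randomized and history dependent. The law of $x_h$ under $\pi$ is $d_h^\pi$. For $f=(f_1,\dots,f_H)$, put
$$f(\pi)=\mathbb E_\pi\sum_{h}f_h(x_h),\qquad \mathrm{gap}_f(\pi)=\max_{\pi'}f(\pi')-f(\pi).$$
All value functions vanish at step $H+1$.

**Definition 3.1 (Linear MDP of norm $B$).** There are known maps $\phi_h$ from state-action pairs to the unit ball of a separable Hilbert space with the following property. For every bounded measurable $V$ there is a vector $\boldsymbol\mu_hV$ such that
$$\mathbb P_hV(x)=\langle\phi_h(x),\boldsymbol\mu_hV\rangle,\qquad\|\boldsymbol\mu_hV\|\le B\|V\|_\infty .$$

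We take $\boldsymbol\mu_hV$ in the closed span of the features. Note that $B\ge1$. The definition includes the kernel MDPs of Yang et al. (2020, Assumption 4.1), with no eigenvalue condition.

A small norm does not force a small rank. For example, let $\mathbb P_h(\cdot|x)$ be uniform on $\{s'\in\{\pm1\}^d:s'_{i(x)}=1\}$, and let $\phi_h(x)=(\mathbf e_0+\mathbf e_{i(x)})/\sqrt2$. Bessel's inequality gives $B=\sqrt2$ for every $d$.

**Learning Protocol.** Initial states are i.i.d. from an unknown law. The learner knows $A,B,H,K$ and plays $\pi^k$ in episode $k$. Its regret is $\mathrm{Regret}(K)=\sum_{k\le K}\mathrm{gap}_r(\pi^k)$.

**Large-sample Regime.** Throughout,
$$\epsilon=K^{-1/4},\qquad\delta=K^{-0.28},\qquad\omega=\lceil K^{c_0}\rceil,\qquad\iota=C_1\log K,$$
where $C_1$ is a large absolute constant. We write $a\lesssim b$ if $a\le\omega^Cb$ for an absolute $C$ that does not depend on $c_0$.

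We first fix $c_0>0$ so small that every such hidden factor is below $K^{0.001}$. We then assume $K\ge(2ABH)^{C_0}$. The absolute constant $C_0$ is so large that each of the finitely many polynomials in $A,B,H,\log K$ occurring below is at most $\omega^{1/100}$.

## 4 Strategic Exploration in High Dimension

### 4.1 Ridge Regression in Linear MDPs

Take i.i.d. data $(x_i,y_i)_{i\le n}$ with features $\varphi_i=\varphi(x_i)$ in the unit ball. Suppose $y_i=\mathbf W\varphi_i+\eta_i$ with $\mathbb E[\eta_i|x_i]=0$. Let $\Lambda=\lambda I+\sum_i\varphi_i\varphi_i^\top$ and $c_i(x)=\varphi_i^\top\Lambda^{-1}\varphi(x)$. The ridge fit is
$$\sum_ic_i(x)y_i=\mathbf W\varphi(x)-\underbrace{\lambda\mathbf W\Lambda^{-1}\varphi(x)}_{\text{bias}}+\underbrace{\sum_ic_i(x)\eta_i}_{\text{noise }\zeta(x)} .\tag{1}$$
We have $\sum_ic_i(x)^2\le1/\lambda$ and $|c_i(x)|\le1/\lambda$. A large $\lambda$ therefore makes the noise small at every point. Only the bias requires exploration.

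Let $V$ be real or Hilbert valued, with norm at most $U$. The *backup* $\widehat{\mathbb P}_hV$ with *tolerance* $\alpha\le1$ is the ridge fit of $V(s_{h+1})$ on $\phi_h(x_h)$ with $\lambda=\iota/\alpha^2$. It uses $n\le K^2$ fresh episodes of a policy $\rho$. Real-valued backups are truncated to the known range of $V$.

**Lemma 4.1.** With probability at least $1-2K^{-10}$,
$$\mathbb E_\rho\big(\|\widehat{\mathbb P}_hV-\mathbb P_hV\|-U\alpha\big)_+^2\le\frac{10\iota B^2U^2}{n\alpha^2}.$$
In that case the error exceeds $2U\alpha$ on a set of $d_h^\rho$-measure at most $10\iota B^2/(n\alpha^4)$.

*Proof.* See Appendix E. ∎

### 4.2 Barriers to Minimax Optimality

This subsection is motivation and is not used in the proofs.

**Bonuses that never shrink.** In infinite dimension, each new feature may be orthogonal to all previous ones. An elliptical bonus large enough to cover the bias then stays of order $BH$.

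**Extra coverage cost.** Regression under a distribution that dominates every policy within a factor $C$ takes about $CB^2/\varepsilon^4$ samples for accuracy $\varepsilon$. Tabular MDPs with $B^2$ state-action pairs have norm $B$ and can force $C\ge B^2$. This route gives $B$ in place of $B^{1/2}$. To do better, the learner must find out where the bias is large before it has enough data to learn the bias.

**Variance of untaken actions.** Inverse-variance weighting controls only a weighted bias. Transferring that bound across actions introduces the variances of actions that are not taken, which the law of total variance does not control.

## 5 Optimal Exploration for Linear MDPs of Unbounded Dimension

Algorithm 1 uses a subroutine Cover, described in Appendix A. Every batch of episodes is fresh, and the algorithm halts after $K$ episodes.

> **Algorithm 1: LSVI-SB (value iteration with a squared-bias bonus)**
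>
> *Stage I: localization.* Let $\mathcal M_0=\mathcal M$, and let $\ell_*$ be the largest integer with $2^{-\ell_*}\ge\omega^2\epsilon$.
>
> 1. **For** $\ell=1,\dots,\ell_*$:
>    - Set $\rho\leftarrow\mathrm{Cover}(\mathcal M_{\ell-1})$.
>    - For $h=H,\dots,1$, set $\widehat Q_h=r_h+\widehat{\mathbb P}_h\widehat V_{h+1}$ and $\widehat V_h=\max_a\widehat Q_h$. Each backup has tolerance $2^{-\ell}$ and uses $\lceil\omega^28^\ell/\epsilon\rceil$ episodes of $\rho$.
>    - Form $\mathcal M_\ell$ by replacing each action with $\widehat V_h(s)-\widehat Q_h(s,a)>4H^22^{-\ell}$ by a copy of the greedy action.
> 2. Work in $\mathcal M_{\ell_*}$ from now on. Set $V^{\rm ref}=\widehat V$, $\tau=6H^22^{-\ell_*}$ and $\rho\leftarrow\mathrm{Cover}(\mathcal M_{\ell_*})$. Build the strata of Section 5.1.
>
> *Stage II: epochs.* Start with $f=0$ and $\Delta=H\tau$, and repeat Steps 3 and 4 with the parameters (2).
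>
> 3. **For** $t=1,\dots,R$:
>    - Let $\bar\pi^t$ be the uniform mixture of $\pi^1,\dots,\pi^{t-1}$ and $\omega$ copies of $\rho$. Set $\nu_t=R\nu/(\omega+t-1)$.
>    - Play $m$ episodes of $\bar\pi^t$ and compute $F_h^t=\mathrm{Fit}_h(\nu_t)$ for all $h$.
>    - **For** $h=H,\dots,1$:
>      - Set $\widetilde Q_h=f_h+\widehat{\mathbb P}_h\widetilde V_{h+1}$, with tolerance $K^{-1/8}$ and $\lceil\sqrt K\rceil$ episodes of $\rho$.
>      - Set $\pi_h^t(a|s)=1/\big(A+\gamma(\max_{a'}\widetilde Q_h(s,a')-\widetilde Q_h(s,a))\big)$, except that one greedy action takes the remaining mass.
>      - Compute $q_h$ by (4).
>      - Set $\widetilde V_h(s)=\max_a\widetilde Q_h(s,a)+2^{10}\gamma\sum_a\pi_h^t(a|s)q_h(s,a)$.
> 4. Set $f_h\leftarrow\big[r_h+\frac1R\sum_tF_h^t-V_h^{\rm ref}\big]_\tau$ and $\Delta\leftarrow\Delta/2$.

Each $\mathcal M_\ell$ is a linear MDP of norm $B$, since its features are relabeled features of $\mathcal M$.

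Stage II estimates the dominant term $\mathbb P_hV_{h+1}^{\rm ref}$ by averaging ridge fits, as in Zhang et al. (2015). The correction term $\mathbb P_h\widetilde V_{h+1}$ involves a very small function and needs few samples.

### 5.1 Variance-stratified Ridge Regression

We group data by variance, a device also used by Zhang et al. (2021). Compute
$$\widehat v_h=\widehat{\mathbb P}_h(V_{h+1}^{\rm ref})^2-(\widehat{\mathbb P}_hV_{h+1}^{\rm ref})^2,$$
with tolerance $1/(6H)$ and $\lceil\sqrt K\rceil$ episodes of $\rho$ per backup. Let $j_h(x)\ge0$ be the least integer such that $\widehat\sigma_h^2(x):=2^{j_h(x)}H\ge\widehat v_h(x)+H$. It takes at most $J=\lceil\log_2(H+1)\rceil+1$ values.

Define $\varphi_h(x)=\phi_h(x)\otimes\mathbf e_{j_h(x)}$. Then $\mathbb P_hV_{h+1}^{\rm ref}=\langle\varphi_h,w_h\rangle$ with $\|w_h\|\le D:=BH\sqrt J$.

On a batch of $n$ episodes, $\mathrm{Fit}_h(\nu)$ is the untruncated ridge fit of $V_{h+1}^{\rm ref}(s_{h+1})$ on $\varphi_h(x_h)$ with $\lambda=n\nu$. An epoch uses
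$$R=\omega^5,\qquad\gamma=\frac{12AH}\Delta,\qquad\nu=\frac{\Delta}{2^{16}\gamma HD^2},\qquad m=\Big\lceil\frac{2^{12}\iota H^3}{R\nu\Delta^2}\Big\rceil.\tag{2}$$
An epoch with $\Delta<2\epsilon$ is longer than $K$ episodes. So every epoch that starts has $\epsilon\le\Delta\le H\tau\le\omega^3\epsilon$. Up to powers of $\omega$, the numbers $\gamma,\nu_t,m$ therefore equal $\epsilon^{-1},\epsilon^2,\epsilon^{-4}$. Also $\nu_t\ge\nu/2$.

### 5.2 Bias Estimation

Let $\Sigma_h^\pi=\mathbb E_\pi\varphi_h\varphi_h^\top$. The population bias of $F_h^t$ is
$$e_h^t(x)=\nu_t\,\varphi_h(x)^\top\big(\Sigma_h^{\bar\pi^t}+\nu_tI\big)^{-1}w_h .\tag{3}$$
Set $m'=\lceil m/H\rceil$, $\nu'=\epsilon^2/\omega^7$ and $M=2R\tau+16H\sqrt{\iota/(m'\nu')}$. Then $\nu'\le\nu_t$ and $M\lesssim\epsilon$.

On each of two independent batches $j=1,2$ of $m'$ episodes of $\bar\pi^t$, compute $Y_j$ as below, and multiply:
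$$Y_j=\mathrm{Fit}_h(\nu')-\mathrm{Fit}_h(\nu_t),\qquad q_h=[Y_1]_M\,[Y_2]_M.\tag{4}$$
We write $\bar e_h^t=\min\{|e_h^t|,M\}$.

## 6 Main Results

### 6.1 Statistical Complexity

**Theorem 6.1 (Regret Upper Bound).** There is an absolute constant $C$ such that, on every linear MDP of norm $B$, LSVI-SB satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le C\,HA^{1/4}B^{1/2}T^{3/4}\log^{3/2}T+(2ABH)^C .$$
Outside the large-sample regime the learner may act arbitrarily.

*Proof Sketch.* Stage I costs $\widetilde O(K^{3/4})$. In an epoch with $n=Rm$, the bonuses and the random actions cost $O(\gamma H\nu D^2+HA/\gamma)$ per episode. The regression noise along a trajectory is $\widetilde O(\sqrt{H^3/(n\nu)})$. All three terms are $O(\Delta)$ when $n=\widetilde\Theta(AB^2H^7/\Delta^4)$. Summing $n\Delta$ over epochs gives the bound. Appendix C contains the complete proof. ∎

**Theorem 6.2 (Lower Bound).** Let $A\ge2$, $B\ge2$, $H\ge4$ and $K\ge AB^2H^3$. For every algorithm there is a linear MDP of norm $B$ and dimension at most $2B\sqrt{AT}+2$ on which
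$$\mathbb E\,\mathrm{Regret}(K)=\Omega(HA^{1/4}B^{1/2}T^{3/4}).$$

*Proof.* See Appendix D. ∎

**Remark 6.3.** For large $T$, the minimax regret thus stops growing with the dimension, up to logarithms, once $d$ exceeds about $B\sqrt{AT}$. Returning the policy of a random episode gives expected suboptimality $\varepsilon$ after $\widetilde O(AB^2H^7/\varepsilon^4)$ episodes, for $\varepsilon\le1/\mathrm{poly}(A,B,H)$.

### 6.2 Space and Computational Complexities

Each fitted function is stored as a kernel expansion over at most $K$ observations, so evaluating it requires no recursion over steps. The features of $\mathcal M_\ell$ at a state are found by applying $\ell$ relabelings in turn. The norms in Appendix A reduce to Gram matrices by the Woodbury identity. Hence space, arithmetic operations and kernel evaluations are all $\mathrm{poly}(K,H,A)$.

## 7 Mechanism Towards Minimax Optimality

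### 7.1 Conservatism of Predicted Elliptical Potentials

Hu et al. (2022) use the fact that elliptical potentials are rarely large, with a count proportional to $d$. The expected next feature is a Hilbert–Schmidt image of the current feature, and its potential admits a count that depends on $B$ in place of $d$ (Lemma A.1). This leads to the following cover.

**Lemma 7.1.** Cover uses at most $K^{0.7}$ episodes. With probability at least $1-K^{-2}$, it returns a policy $\rho$ such that, for all $\pi$, $h$ and $u\ge0$,
$$\mathbb E_\pi u(x_h)\le\omega\,\mathbb E_\rho u(x_h)+\delta\|u\|_\infty .\tag{5}$$

*Proof.* See Appendix A. ∎

In Stage II we have $\omega d_h^\rho\le2R\,d_h^{\bar\pi^t}$, so (5) also holds with $2R\,\mathbb E_{\bar\pi^t}$ in place of $\omega\mathbb E_\rho$. The remaining statements are conditional on the success of Stage I.

### 7.2 Estimating the Squared Bias Along All Policies

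At a single point, $q_h$ may be almost entirely noise. One transition averages this noise out, even for a policy chosen after seeing $q_h$.

**Theorem 7.2.** Fix $t$ and $h$. With probability at least $1-K^{-0.1}$, every policy $\pi$ that uses $\pi_h^t$ at step $h$ satisfies
$$\tfrac1{64}\mathbb E_\pi(\bar e_h^t)^2-\epsilon^2/\omega\ \le\ \mathbb E_\pi q_h\ \le\ 8\,\mathbb E_\pi(\bar e_h^t)^2+\epsilon^2/\omega .$$

*Proof.* See Appendix B. ∎

### 7.3 Paying for the Bonus with the Norm

The total squared bias is bounded by the norm of $w_h$, with no coverage factor. This is a population form of the loss bound for online ridge regression (Azoury and Warmuth, 2001).

**Lemma 7.3.** For every $h$, $\ \frac1R\sum_t\mathbb E_{\pi^t}(\bar e_h^t)^2\le2\nu D^2+\delta M^2$.

*Proof.* Let $S_t=R\nu I+\omega\Sigma_h^\rho+\sum_{i<t}\Sigma_h^{\pi^i}$, so that $e_h^t=R\nu\,\varphi_h^\top S_t^{-1}w_h$.

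By (5), the measure $\bar d=\min\{d_h^{\pi^t},\omega d_h^\rho\}$ has mass at least $1-\delta$. The operator $X=\int\varphi_h\varphi_h^\top\,\mathrm d\bar d$ satisfies $X\preceq S_t$ and $S_t+X\preceq S_{t+1}$. Hence $S_t^{-1}-S_{t+1}^{-1}\succeq\frac12S_t^{-1}XS_t^{-1}$, and
$$\mathbb E_{\pi^t}(\bar e_h^t)^2\le2(R\nu)^2\,w_h^\top(S_t^{-1}-S_{t+1}^{-1})w_h+\delta M^2 .$$
Sum over $t$ and use $S_1\succeq R\nu I$. ∎

Let $g_h=r_h+\mathbb P_hV_{h+1}^{\rm ref}-V_h^{\rm ref}$ and $\bar g_h=[g_h]_\tau$. Call $f$ *$\Delta$-accurate* if $|f_h|\le\tau$ and
$$|f(\pi)-\bar g(\pi)|\le\Delta+\tfrac14\mathrm{gap}_{\bar g}(\pi)\quad\text{for all }\pi .$$

**Lemma 7.4.** Suppose an epoch starts with a $\Delta$-accurate $f$. With probability at least $1-K^{-0.09}$, its output is $\Delta/2$-accurate and $\sum_t\mathrm{gap}_{\bar g}(\bar\pi^t)=O(R\Delta\log K)$.

*Proof.* See Appendix C.3. ∎

## 8 Conclusion

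Linear MDPs of unbounded dimension have minimax regret $\widetilde\Theta(HA^{1/4}B^{1/2}T^{3/4})$, and this rate is attainable in polynomial time.

The result has two limitations. First, the burn-in is a polynomial of very high degree, which we have not optimized. Second, initial states must be i.i.d., whereas Hu et al. (2022) allow an adversary. Adaptive contexts change the dependence on $A$ already in linear bandits (T. Jin, 2026), so that setting may have a different answer.

# Appendices

Appendix A builds the cover, and Appendix B analyzes the bonus. Appendices C and D prove the upper and lower bounds. Appendix E collects the concentration and regression lemmas.

## A Policy Cover

We first give a routine Explore that reaches modest accuracy, and then amplify it. Explore is also applied to MDPs that start at a later step. In that case we renumber the steps from 1 and use $H$ as an upper bound on the horizon.

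### A.1 The Routine Explore

Let $N=\lceil K^{0.01}\rceil$, $\theta=\omega^{-1/200}$ and $\kappa=\theta/(10AB)$. Let $p_0$ be the largest power of two not exceeding $1/(N\omega)$. The *scales* are $p_0,2p_0,\dots,1$, and $L$ is their number.

Put $\psi_h(s)=\frac1A\sum_a\phi_h(s,a)$ and $z_h=\mathbb P_h\psi_{h+1}$. Let $\bar{\mathbb P}_h$ be the state transition kernel under a uniform action.

Explore keeps a list of policies, initially containing the uniform policy. It runs for $R_0=\lfloor4HLB^2/\kappa^2\rfloor+1$ rounds. In each round, $\rho$ picks a listed policy and a step $j$ uniformly. It follows that policy before step $j$ and acts uniformly from step $j$ on.

Let $\mathsf n_h$ be the sum of the laws of $s_h$ over all listed policies and all $j\le h$. Then
$$\mathsf n_h\bar{\mathbb P}_h\le\mathsf n_{h+1},\qquad\mathsf n_h\otimes\mathrm{Unif}\le R_0H\,d_h^\rho .\tag{6}$$
Define $\mathbf C_h=\int\psi_h\psi_h^\top\,\mathrm d\mathsf n_h$ and
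$$\Phi_{h,p}(x)=\|z_h(x)\|_{(\mathbf C_{h+1}/p+\kappa^2I)^{-1}} .$$

A round consists of three steps. Batches have $\lceil K^{0.36}\rceil$ episodes of $\rho$, and backups have tolerance $p_0/(2H)$.

1. Estimate $z_h$ by a backup and $\mathbf C_{h+1}$ by a rescaled sample mean. *Flag* $x$ at scale $p$ if the plug-in value of $\Phi_{h,p}(x)$ exceeds 3. Nothing is flagged at the last step. Let $\mathcal Z_h$ be the set flagged at scale $p_0$.
2. Put $b_h=\sum_p\frac{p_0}{2p}\mathbf 1\{\text{flagged at }p\}\in[0,1]$. Compute $\widehat Q_h=b_h+\widehat{\mathbb P}_h\widehat V_{h+1}$ and $\widehat V_h=\max_a\widehat Q_h$.
3. Estimate $v=\mathbb E\widehat V_1(s_1)$ by a sample mean. Append the greedy policy $\widehat\pi$ to the list.

Explore returns $\rho$ and $(\mathcal Z_h)$ from the round with the smallest estimate of $v$. It uses at most $K^{0.37}$ episodes.

Let $\mathcal W_h$ be the set where the estimate of $z_h$ errs by more than $\kappa$, or that of $\mathbb P_h\widehat V_{h+1}$ errs by more than $p_0$. By Lemma 4.1 and (E1), with probability $1-K^{-5}$ the following hold in every round:

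- $d_h^\rho(\mathcal W_h)\le K^{-0.31}$;
- $\mathbf C_h$ is estimated within $p_0\kappa^2/2$ in operator norm;
- $v$ is estimated within $p_0$.

We work on this event. The estimated operator is then between $\frac12$ and $\frac32$ times $\mathbf C_{h+1}/p+\kappa^2I$. Therefore, outside $\mathcal W_h$,
$$\text{flagged at }p\ \Rightarrow\ \Phi_{h,p}>1,\qquad\text{not flagged at }p\ \Rightarrow\ \Phi_{h,p}\le5.\tag{7}$$

**Lemma A.1.** In some round, $\Pr_{\widehat\pi}(\Phi_{h,p}(x_h)>1)\le p$ for all $h$ and $p$.

*Proof.* Fix $h,p$, and suppose the inequality fails in $k$ rounds. By Lemma E.1, $z_h=\mathbf W\phi_h$ with $\|\mathbf W\|_{\rm HS}^2\le\pi B^2/2$. In the $i$-th failing round let $X_i=\mathbb E_{\widehat\pi}[\phi_h\phi_h^\top\mid\Phi_{h,p}>1]$, which has trace at most 1.

By Jensen's inequality, appending $\widehat\pi$ increases $\mathbf C_{h+1}$ by at least $\mathbb E_{\widehat\pi}z_hz_h^\top\succeq p\,\mathbf WX_i\mathbf W^\top$. Put $S_i=I+\kappa^{-2}\sum_{i'\le i}\mathbf WX_{i'}\mathbf W^\top$. In the $i$-th failing round, $\kappa^2S_{i-1}\preceq\mathbf C_{h+1}/p+\kappa^2I$. Hence $\mathrm{tr}(S_{i-1}^{-1}(S_i-S_{i-1}))>1$, and so $\det S_i\ge2\det S_{i-1}$.

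Let $\varsigma_l$ be the singular values of $\mathbf W(\sum_iX_i)^{1/2}$. Since $\log(1+y^2)\le y$ for $y\ge0$,
$$k\log2\le\log\det S_k\le\kappa^{-1}\sum_l\varsigma_l\le\kappa^{-1}\|\mathbf W\|_{\rm HS}\sqrt k .$$
Thus $k\le4B^2/\kappa^2$. Summing over $h$ and $p$ gives fewer than $R_0$ failing rounds. ∎

Fix a round. Let $I_h$ indicate that $x_{h'}\notin\mathcal Z_{h'}\cup\mathcal W_{h'}$ for all $h'<h$. Put
$$G=\sup_{\pi,h}\mathbb E_\pi[I_h(1+4b_h/p_0)],\qquad j_*=\lceil200/c_0\rceil,\qquad\Gamma=13A^{2j_*+3}R_0H/\theta .$$

**Lemma A.2.** For every policy $\pi$, step $h$ and set $E$,
$$\mathbb E_\pi[I_h\mathbf 1_E(x_h)]\le\Gamma G\,d_h^\rho(E)+1/K.$$

*Proof.* Let $\mathsf q_h=\mathbb E_\pi[I_h\mathbf 1\{s_h\in\cdot\}]$. Let $\mathrm{ex}_h(c)$ be the mass of $(\mathsf q_h-c\,\mathsf n_h)_+$, and let $\vartheta\in[0,1]$ be the density of this measure with respect to $\mathsf q_h$. For $u:\mathcal S\to[0,1]$,
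$$\mathsf q_{h+2}u\le\mathbb E_\pi[I_h(1-\vartheta(s_h))u(s_{h+2})]+\mathbb E_\pi[I_{h+1}\vartheta(s_h)u(s_{h+2})].$$
Any action distribution is at most $A$ times the uniform one. By (6), the first term is therefore at most $A^2c\,\mathsf n_{h+2}u$. The second is at most $\mathbb E_\pi[I_{h+1}\vartheta\,A\langle z_h,\boldsymbol\mu_{h+1}u\rangle]$.

When $I_{h+1}=1$, take the largest scale $p$ at which $x_h$ is not flagged. Then $1/p\le1+4b_h/p_0$. Moreover, $\|\boldsymbol\mu_{h+1}u\|_{\mathbf C_{h+1}}^2=\mathsf n_{h+1}(\bar{\mathbb P}_{h+1}u)^2\le\mathsf n_{h+2}u$. By (7) and Cauchy–Schwarz,
$$A\langle z_h,\boldsymbol\mu_{h+1}u\rangle\le5A\sqrt{\mathsf n_{h+2}u/p}+5A\kappa B\le\theta+\frac{13A^2}{\theta p}\,\mathsf n_{h+2}u .$$
Taking expectations and the supremum over $u$ gives
$$\mathrm{ex}_{h+2}\big(A^2c+13A^2G/\theta\big)\le\theta\,\mathrm{ex}_h(c).$$
We have $\mathrm{ex}_h(0)\le1$, and $\mathrm{ex}_h(A)=0$ for $h\le2$. Iterating $j_*$ times yields $\mathrm{ex}_h(13A^{2j_*+2}G/\theta)\le\theta^{j_*}\le1/K$. Apply this to the set of states having some action in $E$, and use (6). ∎

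**Lemma A.3.** The output of Explore satisfies $d_h^\rho(\mathcal Z_h)\le1/N$. Moreover, for all $\pi,h,E$,
$$\Pr\nolimits_\pi\big(x_h\in E,\ x_{h'}\notin\mathcal Z_{h'}\ \forall h'<h\big)\le\omega^{1/40}d_h^\rho(E)+K^{-0.29}.\tag{8}$$

*Proof.* In every round, $G\le1+4/p_0\lesssim K^{0.01}$. So Lemma A.2 gives, for all $\pi$,
$$\sum_h\mathbb E_\pi[I_h\mathbf 1_{\mathcal W_h}]\le\tfrac12K^{-0.29}\le p_0.\tag{9}$$
Let $I_h'=I_h\mathbf 1\{x_h\notin\mathcal W_h\}$, so that $I_h'\ge I_{h+1}$. Every $\pi$ satisfies
$$\mathbb E_\pi[I_h\widehat V_h]\ge\mathbb E_\pi[I_h'b_h+I_{h+1}\widehat V_{h+1}]-p_0 .$$
Summing and using (9),
$$\sum_h\mathbb E_\pi[I_hb_h]\le v+2Hp_0 .\tag{10}$$
For the greedy policy,
$$\mathbb E_{\widehat\pi}[I_h\widehat V_h]\le\mathbb E_{\widehat\pi}\big[I_{h+1}(b_h+\widehat V_{h+1})+H(I_h-I_{h+1})\big]+p_0 .$$
Here $I_h-I_{h+1}\le I_h\mathbf 1_{\mathcal W_h}+2I_h'b_h$, because $b_h\ge1/2$ on $\mathcal Z_h$. In the round of Lemma A.1, (7) gives $\mathbb E_{\widehat\pi}[I_h'b_h]\le Lp_0/2$. Hence $v\le3H^2Lp_0$ in that round.

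In the selected round, $v$ exceeds this bound by at most $2p_0$, so the right side of (10) is at most $5H^2Lp_0$. Thus $G\le21H^2L$ and $\Gamma G\le\omega^{1/40}$. Lemma A.2 and (9) now give (8). Finally, any policy meets some $\mathcal Z_h\cup\mathcal W_h$ with probability at most $11H^2Lp_0\le1/N$. ∎

### A.2 Proof of Lemma 7.1

Let $\mathrm{Cover}_0$ return the uniform policy. To run $\mathrm{Cover}_i$, first call Explore to obtain $\rho$ and $(\mathcal Z_h)$.

For each step $h$ before the last, simulate an MDP that starts at step $h+1$ as follows. Run $\rho$ until an episode has $x_h\in\mathcal Z_h$, making at most $N$ attempts, and continue from $s_{h+1}$ in the last attempt. Let $\mathsf p_h$ be the resulting initial law. Since $d_h^\rho(\mathcal Z_h)\le1/N$,
$$\tfrac N2\,(d_h^\rho|_{\mathcal Z_h})\mathbb P_h\le\mathsf p_h\le N\,d_h^\rho\mathbb P_h .\tag{11}$$
Run $\mathrm{Cover}_{i-1}$ on this MDP. Let $\rho^{(h)}$ follow $\rho$ through step $h$ and the returned policy afterwards. Output the uniform mixture of $\rho$ and the policies $\rho^{(h)}$.

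Suppose $\mathrm{Cover}_{i-1}$ satisfies (5) with constants $(\omega_{i-1},\delta_{i-1})$. This holds with $\omega_0=\delta_0=1$. Fix $\pi$, $h'$ and $E$, and split the event $\{x_{h'}\in E\}$ by the first $h<h'$ with $x_h\in\mathcal Z_h$.

The part with no such $h$ is bounded by (8). For a given $h$, let $u(s)$ be the largest probability of $\{x_{h'}\in E\}$ from $s_{h+1}=s$. By (8) and (11), this part is at most
$$\omega^{1/40}\tfrac2N\,\mathsf p_hu+K^{-0.29}\le2\omega^{1/40}\Big(\omega_{i-1}d_{h'}^{\rho^{(h)}}(E)+\delta_{i-1}/N\Big)+K^{-0.29}.$$
So we may take
$$\omega_i=2H\omega^{1/40}\omega_{i-1},\qquad\delta_i=HK^{-0.29}+2H\omega^{1/40}\delta_{i-1}/N.$$
Bounds for sets extend to nonnegative functions by integrating over level sets.

Define $\mathrm{Cover}=\mathrm{Cover}_{30}$. Then $\omega_{30}\le\omega$ and $\delta_{30}\le2HK^{-0.29}+\omega K^{-0.3}\le\delta$. The number of episodes is at most $(HN)^{30}K^{0.37}\le K^{0.7}$. A union bound over the calls to Explore finishes the proof. ∎

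## B Proof of Theorem 7.2

Condition on everything that precedes the two batches in (4). This fixes $\pi_h^t$ and $\bar\pi=\bar\pi^t$. We drop the indices $t,h$ from $e,\bar e,q$.

By Lemma E.2, $Y_j=e+\beta_j+\zeta_j$. Here $\beta_j$ depends only on the design points of batch $j$, and $\zeta_j$ is a difference of two noise terms of the form (1). The function $\beta_j$ is the sum of two parts:

- a fixed function of squared $L_2(d_h^{\bar\pi})$-norm at most $\nu'D^2$;
- a function of expected squared norm $O(D^2/m')$.

Expectations over the data are restricted to the events (E2) for the four fits. These fail with probability at most $4K^{-10}$.

**Step 1: a pointwise comparison.** Put $\bar Y_j=e+\beta_j$ and $\bar\beta=\min\{M,\max_j|\beta_j|\}$. Define
$$\chi=\mathbf 1\{\max_j|\bar Y_j|\le M/2\},\qquad o=\mathbf 1\{\max_j|\zeta_j|>M/8\},$$
$$\xi=\chi\,(\bar Y_1\zeta_2+\zeta_1\bar Y_2+\zeta_1\zeta_2),\qquad\xi'=(1-o)\,\xi .$$
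Then $|\xi'|\le M^2$. By (E1), $\Pr(o(x)=1)\le K^{-10}$ for each $x$. We claim that
$$\tfrac1{64}\bar e^2-65\bar\beta^2-2M^2o\ \le\ q-\xi'\ \le\ 8\bar e^2+65\bar\beta^2+2M^2o.\tag{12}$$
Observe that $q-\xi'$ equals $\bar Y_1\bar Y_2$ when $\chi=1$ and $o=0$, and equals $q$ otherwise. So $|q-\xi'|\le M^2$, which proves (12) when $o=1$ or $\bar\beta\ge M/8$. Two cases remain.

- If $\chi=1$, then $\bar e=|e|$ and $e^2/2-3\bar\beta^2\le\bar Y_1\bar Y_2\le2e^2+2\bar\beta^2$.
- If $\chi=0$, then $|e|\ge3M/8$ and $|Y_j-e|\le M/4$. So $M^2/64\le q\le M^2\le8\bar e^2$.

**Step 2: the remainder terms.** By (5), uniformly in $\pi$,
$$\mathbb E_\pi[65\bar\beta^2+2M^2o]\le520R\nu'D^2+X,$$
where $X\ge0$ does not depend on $\pi$ and $\mathbb EX\lesssim\epsilon^2\delta$. The first term is at most $\epsilon^2/(2\omega)$.

**Step 3: testing the noise against a fixed function.** Let $\pi'$ be a fixed policy and $u$ a fixed Hilbert-valued function with $\|u\|\le1$. We claim that
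$$\mathbb E\,\big\|\mathbb E_{\pi'}[u(x_h)\xi'(x_h)]\big\|\lesssim\epsilon^3 .\tag{13}$$
Replacing $d_h^{\pi'}$ by $\min\{d_h^{\pi'},2Rd_h^{\bar\pi}\}$ changes the inner expectation by at most $\delta M^2$. The result has the form $\mathbb E_{\bar\pi}[u'\xi']$ for a fixed $u'$ with $\|u'\|\le2R$.

We have $\mathbb E\zeta_j(x)^2\le M^2$ given the designs, and hence $\mathbb E\xi(x)^2=O(M^4)$. By Cauchy–Schwarz, replacing $\xi'$ by $\xi$ costs $\lesssim K^{-5}$ in expectation.

Each of the three terms of $u'\xi$ is the product of one $\zeta_j$ with a function that is independent of $\zeta_j$ given the designs. That function has mean square at most $4R^2M^2$. By Lemma E.2(b), $\mathbb E\|\mathbb E_{\bar\pi}[u'\xi]\|^2\lesssim M^2/m'\lesssim\epsilon^6$. This proves (13).

**Step 4: all policies at once.** Let $\Xi(s)=\sum_a\pi_h^t(a|s)\xi'(s,a)$. If $h=1$, then (13) bounds $|\mathbb E\,\Xi(s_1)|$ directly. If $h\ge2$, the linear structure gives
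$$\mathbb E_\rho(\mathbb P_{h-1}\Xi)^2=\big\langle\boldsymbol\mu_{h-1}\Xi,\ \mathbb E_\rho[\phi_{h-1}(x_{h-1})\Xi(s_h)]\big\rangle\le BM^2\,\big\|\mathbb E_\rho[\phi_{h-1}(x_{h-1})\Xi(s_h)]\big\| .$$
Apply (13) with $\pi'$ equal to $\rho$ followed by $\pi_h^t$, and $u=\mathbb E_{\pi'}[\phi_{h-1}(x_{h-1})\mid x_h]$. The right side then has expectation $\lesssim\epsilon^5$. By (5),
$$\mathbb E\sup_\pi|\mathbb E_\pi\Xi(s_h)|\le\omega\,\mathbb E\,\mathbb E_\rho|\mathbb P_{h-1}\Xi|+\delta M^2\lesssim\epsilon^2K^{-1/8}.$$
By Markov's inequality, with probability at least $1-K^{-0.1}$ we have $X+\sup_\pi|\mathbb E_\pi\Xi|\le\epsilon^2/(2\omega)$. Integrating (12) completes the proof. ∎

## C Regret Upper Bound

We assume that all calls to Lemmas 4.1 and 7.1 in Stage I succeed. Failure has probability at most $1/K$ and contributes at most $H$ to the expected regret.

### C.1 Localization

**Lemma C.1.** The optimal value of $\mathcal M_\ell$ is at least that of $\mathcal M_{\ell-1}$ minus $2\epsilon$. With $g_h^\ell=r_h+\mathbb P_h\widehat V_{h+1}-\widehat V_h$ computed in phase $\ell$, every policy of $\mathcal M_\ell$ satisfies
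$$\mathbb E_\pi\sum_h\big(|g_h^\ell|-6H^22^{-\ell}\big)_+\le\epsilon.\tag{14}$$

*Proof.* Let $\alpha=2^{-\ell}$ and $\mathrm{err}_h=|\widehat{\mathbb P}_h\widehat V_{h+1}-\mathbb P_h\widehat V_{h+1}|\le H$. We have $(y-2H\alpha)_+\le(y-H\alpha)_+^2/(H\alpha)$. So Lemma 4.1 and (5) give, for every policy of $\mathcal M_{\ell-1}$,
$$\mathbb E_\pi\sum_h(\mathrm{err}_h-2H\alpha)_+\le10\iota B^2H^2\epsilon/\omega+H^2\delta\le\epsilon .$$
Since $|g_h^\ell+\widehat V_h-\widehat Q_h|=\mathrm{err}_h$, this implies (14).

Let $\pi^*$ be optimal in $\mathcal M_{\ell-1}$. Let $\pi'$ follow $\pi^*$ until the first step $h_0$ at which $\pi^*$ picks a replaced action, and act greedily from then on. This is a policy of $\mathcal M_\ell$. By telescoping, $r(\pi)=\mathbb E\widehat V_1+g^\ell(\pi)$ for every $\pi$. Only steps $h\ge h_0$ contribute to the difference of the two values, so
$$r(\pi^*)-r(\pi')\le\Pr(h_0\le H)\,(-4H^2\alpha+2H^2\alpha+2H^2\alpha)+2\epsilon=2\epsilon.\qquad∎$$

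Action replacement therefore costs at most $2\ell_*\epsilon K=O(K^{3/4}\log K)$ over the whole run.

By (14), any two policies of $\mathcal M_{\ell-1}$ differ in value by $O(H^32^{-\ell})$; for $\ell=1$ this is trivial. The rest of the regret of Stage I is thus
$$O\Big(HK^{0.7}\log K+\sum_{\ell\le\ell_*}H^4\omega^24^\ell/\epsilon\Big)=O(K^{3/4}).$$
Finally, (14) shows that $\mathrm{gap}_r\le\mathrm{gap}_{\bar g}+2\epsilon$ within $\mathcal M_{\ell_*}$.

### C.2 Summation of Estimated Variances

Let $\sigma_h^2=\mathbb V_hV_{h+1}^{\rm ref}$ and $\mathcal B_h=\{|\widehat v_h-\sigma_h^2|>H\}$.

**Lemma C.2.** Outside $\mathcal B_h$ we have $\sigma_h\le\widehat\sigma_h$. Every policy satisfies $d_h^\pi(\mathcal B_h)\le2\delta$ and $\mathbb E_\pi\sum_h\widehat\sigma_h\le4H^{3/2}$.

*Proof.* By Lemma 4.1, the two backups in $\widehat v_h$ err by at most $H/3$ and $1/3$, outside a set of $d_h^\rho$-measure $\lesssim K^{-1/2}$. Then (5) bounds $d_h^\pi(\mathcal B_h)$.

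Outside $\mathcal B_h$, we have $\sigma_h^2\le\widehat\sigma_h^2\le2\sigma_h^2+4H$. By telescoping and (14),
$$\mathbb E_\pi\sum_h\sigma_h^2\le\mathbb E_\pi\sum_h\big[(V_h^{\rm ref})^2-(\mathbb P_hV_{h+1}^{\rm ref})^2\big]\le2H\,\mathbb E_\pi\sum_h|r_h-g_h|\le4H^2 .$$
Since $\widehat\sigma_h^2\le2H(H+1)$ everywhere, it follows that $\mathbb E_\pi\sum_h\widehat\sigma_h^2\le16H^2$. Apply Cauchy–Schwarz. ∎

### C.3 Proof of Lemma 7.4

**Correction term.** We have $|\widetilde V_h|\le(H-h+1)(\tau+2^{10}\gamma M^2)\lesssim\epsilon$. By Lemma 4.1 and (5), every policy satisfies
$$\mathbb E_\pi|\widehat{\mathbb P}_h\widetilde V_{h+1}-\mathbb P_h\widetilde V_{h+1}|\lesssim\epsilon K^{-1/8},$$
which is at most $\epsilon/\omega$. Assume that this bound and Theorem 7.2 hold for all $t,h$. Note that $\epsilon/\omega+2^{10}\gamma\epsilon^2/\omega\le A/(2\gamma)$.

**Optimism.** Fix $t,h,s$, and write $p_a=\pi_h^t(a|s)$. Inverse gap weighting gives
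$$\frac1{\gamma p_a}\le\frac A\gamma+\max\widetilde Q_h-\widetilde Q_h(a),\qquad\max\widetilde Q_h-\sum_ap_a\widetilde Q_h(a)\le\frac A\gamma .\tag{15}$$
Since $8y\le1/(\gamma p_a)+16\gamma p_ay^2$, every action satisfies
$$\widetilde Q_h(a)+8\bar e_h^t(a)\le\max\widetilde Q_h+\frac A\gamma+16\gamma\sum_{a'}p_{a'}\bar e_h^t(a')^2 .$$
Take expectations under an arbitrary $\pi$. Apply the lower bound of Theorem 7.2 to $\pi$ with its step $h$ replaced by $\pi_h^t$, and sum over $h$:
$$f(\pi)+8\bar e^t(\pi)\le\mathbb E\widetilde V_1+\frac{3HA}{2\gamma}.$$
Along $\pi^t$, the second part of (15) and the upper bound of Theorem 7.2 give
$$\mathbb E\widetilde V_1\le f(\pi^t)+\frac{3HA}{2\gamma}+2^{13}\gamma\,\mathbb E_{\pi^t}\sum_h(\bar e_h^t)^2 .$$
By (2), $3HA/\gamma=2^{14}\gamma H\nu D^2=\Delta/4$. Also $2^{13}\gamma H\delta M^2\le\Delta/2$. Averaging over $t$ and using Lemma 7.3, we obtain for every $\pi$
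$$\frac1R\sum_t\big[\mathrm{gap}_f(\pi^t)+8\bar e^t(\pi)\big]\le\mathrm{gap}_f(\pi)+\Delta .\tag{16}$$

**Noise in the dominant term.** By Lemma E.2,
$$F_h^t=\mathbb P_hV_{h+1}^{\rm ref}-e_h^t+\beta_h^t+\zeta_h^{t,\rm in}+\zeta_h^{t,\rm out}.$$
The last two terms collect the noise of the samples inside and outside $\mathcal B_h$.

Fix $h$ and $x$. In each round, reveal the step-$h$ design points first and then their noises one at a time. This makes $\sum_t\zeta_h^{t,\rm out}(x)$ a martingale sum with increments at most $2H/(m\nu)$.

The coefficient $c_i(x)$ vanishes unless $x_i$ lies in the stratum of $x$. So the total conditional variance is at most $2R\widehat\sigma_h^2(x)/(m\nu)$. By (E3), with probability at least $1-K^{-10}$,
$$\Big|\frac1R\sum_t\zeta_h^{t,\rm out}(x)\Big|\le\widehat\sigma_h(x)\sqrt{\frac\iota{Rm\nu}}\le\frac{\widehat\sigma_h(x)\Delta}{64H^{3/2}} .$$
Let $\mathcal N_h$ be the random set of $x$ where this fails, and let $f'$ be the output of the epoch. Truncation is 1-Lipschitz, $|f_h'-\bar g_h|\le2\tau$, and $M\ge2R\tau$. Hence
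$$|f_h'-\bar g_h|\le\frac1R\sum_t\bar e_h^t+\frac{\widehat\sigma_h\Delta}{64H^{3/2}}+\mathrm{rem}_h,$$
where
$$\mathrm{rem}_h=\min\Big\{2\tau,\ 2\tau\mathbf 1_{\mathcal N_h}+\frac1R\sum_t\big(|\beta_h^t|+|\zeta_h^{t,\rm in}|\big)\Big\}.$$
On the events (E2), the expected squared $L_2(d_h^{\bar\pi^t})$-norm of $\beta_h^t$ is at most $2D^2/m$. By (19) and Lemma C.2, that of $\zeta_h^{t,\rm in}$ is at most $4H^2\delta/(m\nu_t)\lesssim\epsilon^2\delta$.

With (5), these bounds give $\mathbb E\sup_\pi\mathrm{rem}(\pi)\lesssim\epsilon K^{-0.14}$. So $\sup_\pi\mathrm{rem}(\pi)\le\Delta/16$ with probability at least $1-K^{-0.1}$. Combining this with Lemma C.2 and (16),
$$|f'(\pi)-\bar g(\pi)|\le\tfrac18\mathrm{gap}_f(\pi)+\tfrac14\Delta\quad\text{for all }\pi.\tag{17}$$

**Putting together.** Since $f$ is $\Delta$-accurate, $|\max_\pi f(\pi)-\max_\pi\bar g(\pi)|\le\Delta$. Consequently
$$\mathrm{gap}_f\le2\Delta+\tfrac54\mathrm{gap}_{\bar g},\qquad\mathrm{gap}_{\bar g}\le\tfrac43(\mathrm{gap}_f+2\Delta).\tag{18}$$
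The first inequality and (17) show that $f'$ is $\Delta/2$-accurate.

Taking $\pi$ optimal for $f$ in (16) gives $\sum_t\mathrm{gap}_f(\pi^t)\le R\Delta$. Also $\omega\,\mathrm{gap}_f(\rho)\le2\omega H\tau\le R\Delta$. Hence $\mathrm{gap}_f(\bar\pi^t)\le2R\Delta/t$, and (18) yields $\sum_t\mathrm{gap}_{\bar g}(\bar\pi^t)=O(R\Delta\log K)$.

The total failure probability is $\lesssim K^{-0.1}$, which is at most $K^{-0.09}$. ∎

### C.4 Proof of Theorem 6.1

Outside the large-sample regime, the regret is at most $HK\le(2ABH)^C$. Inside it, Appendix C.1 leaves only the sum of $\mathrm{gap}_{\bar g}$ over Stage II. We analyze the last epoch as if it were completed.

The initial $f=0$ is $H\tau$-accurate, so Lemma 7.4 applies inductively. We always have $\mathrm{gap}_{\bar g}\le2H\tau\lesssim\epsilon$. A failure in one of the $O(\log K)$ epochs therefore contributes $\lesssim K^{0.66}$ in expectation. The episodes used for backups number $\lesssim\sqrt K$.

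Each round plays at most $5m$ episodes of $\bar\pi^t$. By (2), $n:=Rm=\Theta(\iota JAB^2H^7/\Delta^4)$. A successful epoch thus costs
$$O(n\Delta\log K)=O\big((\iota JAB^2H^7)^{1/4}\,n^{3/4}\log K\big).$$
The values of $n$ grow geometrically, and the first is at most $K$. So the last epoch that starts has $n=O(K)$. Summing over epochs gives $O(A^{1/4}B^{1/2}H^{7/4}K^{3/4}\log^{3/2}K)$, which is the claim since $T=KH$. ∎

## D Lower Bound

The instance combines the many-context construction of Abe and Long (1999) with the absorbing chain presented in Hu et al. (2022, Appendix E).

**Hard MDP Instance.** Let $S=\lceil B\sqrt{HK/A}\rceil$ and $\Delta=\frac1{64}\sqrt{SA/(HK)}$. The assumption on $K$ gives $\Delta\le1/H$.

The states are the contexts $1,\dots,S$ and an absorbing state $\star$. The reward is 1 at $\star$ and 0 elsewhere. The initial state is a uniform context.

Each pair $(h,i)$ has a hidden action $a_{h,i}$, drawn uniformly and independently. From context $i$ at step $h$, action $a$ leads to $\star$ with probability $1/H+\Delta\mathbf 1\{a=a_{h,i}\}$. Otherwise it leads to a uniform context.

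**Linear Parametrization.** Put $\phi(i,a)=(\mathbf e_0+\mathbf e_{i,a})/\sqrt2$ and $\phi(\star,a)=\mathbf e_\star$. The dimension is $SA+2\le2B\sqrt{AT}+2$. With $\bar V$ the average of $V$ over contexts, set
$$\boldsymbol\mu_hV=V(\star)\mathbf e_\star+\sqrt2\Big(\bar V+\frac{V(\star)-\bar V}H\Big)\mathbf e_0+\sqrt2\,\Delta\,(V(\star)-\bar V)\sum_i\mathbf e_{i,a_{h,i}} .$$
For $\|V\|_\infty\le1$, the squared norm is at most $3+8S\Delta^2\le B^2$.

**Proof of Theorem 6.2.** Under any policy, the process is unabsorbed at any given step with probability at least $(1-2/H)^H\ge1/16$. A wrong action at a step $h\le H/2$ therefore lowers the optimal action value by at least $\Delta(H-h)/16\ge\Delta H/32$. The regret is the expected sum of these losses.

Fix an episode $k$, a pair $(h,i)$, and all other hidden actions. Let $P_a$ be the law of the learner's seed and history when $a_{h,i}=a$. Let $P_0$ be this law when no action at $(h,i)$ is favored.

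Each play of $a$ at $(h,i)$ adds at most $2H\Delta^2$ to $\mathrm{KL}(P_0\|P_a)$. The expected number of visits to $(h,i)$ is at most $K/S$. By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_a\mathrm{TV}(P_0,P_a)\le\sqrt{\frac{H\Delta^2K}{SA}}=\frac1{64}.$$

Let $E_a$ be the event that episode $k$ is unabsorbed at step $h$ and the learner would answer context $i$ with an action other than $a$. Then $\frac1A\sum_aP_0(E_a)\ge(1-1/A)/16\ge1/32$. Hence $\frac1A\sum_aP_a(E_a)\ge1/64$.

Given non-absorption, the context is uniform and independent of the past. Averaging over $i$ and the hidden actions, a wrong action occurs at $(k,h)$ with probability at least $1/64$. The average regret over the instances is therefore at least
$$K\lfloor H/2\rfloor\frac{\Delta H}{2048}=\Omega\big(A^{1/4}B^{1/2}H^{7/4}K^{3/4}\big).\qquad∎$$

## E Auxiliary Lemmas

### E.1 Concentration Inequalities

We use three published results.

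**(E1)** (Pinelis, 1994.) Let $X_i$ be independent, centered and Hilbert valued, with $\|X_i\|\le b_i$. Then $\Pr(\|\sum_iX_i\|\ge y)\le2\exp(-y^2/(2\sum_ib_i^2))$.

**(E2)** (Rudi et al., 2013.) Let $\varphi_1,\dots,\varphi_n$ be i.i.d. in the unit ball of a separable Hilbert space, with second moment $\Sigma$. There is an absolute $c$ such that, if $\lambda\ge c\log(2n/p)$, then with probability at least $1-p$,
$$n\Sigma\preceq2\Big(\lambda I+\sum_i\varphi_i\varphi_i^\top\Big).$$
We use this with $\lambda\ge\iota$, $n\le K^2$ and $p=K^{-10}$.

**(E3)** (Freedman, 1975.) Consider a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$. With probability at least $1-2e^{-y}$, its final absolute value is at most $\sqrt{2vy}+2by/3$.

On the event (E2), every vector $v$ satisfies
$$\mathbb E_x\big(\varphi(x)^\top\Lambda^{-1}v\big)^2\le\frac2n\,v^\top\Lambda^{-1}v\le\frac{2\|v\|^2}{n\lambda},\tag{19}$$
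where $\mathbb E_x$ is over a fresh design point.

### E.2 Linear MDP Property

The next lemma is the "little" Grothendieck inequality (Pisier, 2012) in our notation.

**Lemma E.1.** If $V$ is Hilbert valued with $\|V\|\le1$, then $\mathbb P_hV=\mathbf W\phi_h$ for an operator with $\|\mathbf W\|_{\rm HS}^2\le\pi B^2/2$.

*Proof.* Let $V_i$ be the coordinates of $V$, and let $\mathbf W$ have rows $\boldsymbol\mu_hV_i$. Take finitely many $v_i$ in the span of the features. Each map $u\mapsto\langle v_i,\boldsymbol\mu_hu\rangle$ is integration against a finite combination of transition laws. Let $k_i$ be their densities with respect to a common measure. For independent standard Gaussians $\mathsf g_i$,
$$\sum_i\langle v_i,\boldsymbol\mu_hV_i\rangle\le\int\Big(\sum_ik_i^2\Big)^{1/2}=\sqrt{\tfrac\pi2}\,\mathbb E\int\Big|\sum_i\mathsf g_ik_i\Big|\le\sqrt{\tfrac\pi2}\,B\,\mathbb E\Big\|\sum_i\mathsf g_iv_i\Big\|\le\sqrt{\tfrac\pi2}\,B\Big(\sum_i\|v_i\|^2\Big)^{1/2}.$$
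Now let $v_i\to\boldsymbol\mu_hV_i$. ∎

### E.3 Ridge Regression

**Proof of Lemma 4.1.** Apply (19) to each row of $\lambda\mathbf W$ and use Lemma E.1. The bias in (1) then has mean square at most $4\lambda B^2U^2/n$.

Given the design, (E1) yields $\Pr(\|\zeta(x)\|\ge y)\le2e^{-\lambda y^2/(8U^2)}$. Hence $\mathbb E(\|\zeta(x)\|-U\alpha)_+^2\le U^2K^{-20}$ for each $x$. By Markov's inequality, $\mathbb E_\rho(\|\zeta\|-U\alpha)_+^2\le U^2K^{-10}$ with probability at least $1-K^{-10}$.

Combining the two bounds by $(a+b)^2\le2a^2+2b^2$ gives the first claim. Truncation only reduces the error. The second claim follows from Markov's inequality. ∎

**Lemma E.2.** Suppose $y_i\in[0,H]$ and $\mathbb E[y_i|x_i]=w^\top\varphi_i$, with $\|w\|\le D$. Let $\lambda=n\nu$ and $e_\nu=\nu\varphi^\top(\Sigma+\nu I)^{-1}w$. The ridge fit equals $w^\top\varphi-e_\nu+\beta+\zeta$, where $\beta$ depends only on the design. Let $\mathcal D$ be the event in (E2).

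(a) We have $\mathbb E_xe_\nu^2\le\nu D^2$ and $\mathbb E[\mathbf 1_{\mathcal D}\,\mathbb E_x\beta^2]\le2D^2/n$.

(b) For every design in $\mathcal D$ and every Hilbert-valued function $u$ not depending on the noise,
$$\mathbb E\big[\|\mathbb E_x[u\zeta]\|^2\mid\text{design}\big]\le2H^2\,\mathbb E_x\|u\|^2/n.$$

*Proof.* (a) The first bound follows from $\nu^2\Sigma(\Sigma+\nu I)^{-2}\preceq\nu I$. Put $w'=\nu(\Sigma+\nu I)^{-1}w$. By (1),
$$\beta=\varphi^\top(w'-\lambda\Lambda^{-1}w)=\varphi^\top\Lambda^{-1}v,\qquad v=\sum_i(\varphi_i\varphi_i^\top-\Sigma)w' .$$
We have $\mathbb E\|v\|^2\le n\,\mathbb E_xe_\nu^2\le\lambda D^2$. Now apply (19).

(b) By summing over coordinates, it suffices to treat real $u$. Let $v=\mathbb E_x[u\varphi]$. Then $\mathbb E_x[u\zeta]=\sum_i\eta_i\varphi_i^\top\Lambda^{-1}v$, whose conditional second moment is at most $H^2v^\top\Lambda^{-1}v$. By Cauchy–Schwarz and (19),
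$$v^\top\Lambda^{-1}v=\mathbb E_x[u\,\varphi^\top\Lambda^{-1}v]\le\Big(\mathbb E_xu^2\cdot\tfrac2n\,v^\top\Lambda^{-1}v\Big)^{1/2}.$$
So $v^\top\Lambda^{-1}v\le2\,\mathbb E_xu^2/n$. ∎
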